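# How Consistent Can One Measure Be with Accuracy at Every Cutoff?

Claude

*Autonomous unpublished manuscript*

## Abstract

Ling, Huang and Zhang call one evaluation measure better than another if it is statistically consistent with it and more discriminating. They compare AUC with accuracy at one cutoff. We ask how consistent any sufficiently discriminating measure can be with accuracy at all cutoffs at once. Let $m$ be the size of the smaller class. Averaged over the cutoffs, the degree of consistency cannot exceed $3/4+o(1)$, and that of AUC tends to $0.7469\ldots$. At the worst cutoff, AUC achieves only $1/2+O(m^{-1/2})$, while the optimum over all measures is $1/2+(c+o(1))/\sqrt{\ln m}$, with an explicit constant $c=0.4535\ldots$. The optimum is attained by a Borda count of logarithmically many accuracies with two boundary corrections, and the optimal ordering is asymptotically unique. All results are uniform in the class ratio.

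## 1 Introduction

A classifier that ranks its testing examples has one accuracy for each place where the ranked list can be cut. The cut is often chosen after the evaluation, and by someone else. One clinic may be able to examine the ten patients at highest risk, and another the top thousand. A benchmark that reports a single number has to serve both.

The usual number is AUC, the area under the ROC curve. Ling *et al.* [2003] argued for it by introducing degrees of consistency and discriminancy, and applying them to balanced lists cut in the middle. Huang and Ling [2005; 2007] continued this comparison and constructed finer measures. Cortes and Mohri [2003] computed the mean and variance of AUC at a fixed error rate, and Flach *et al.* [2011] related AUC linearly to loss averaged over thresholds. More recently, Moffat and Mackenzie [2023] studied which pairs of lists a measure is free to order, and Pu *et al.* [2026] bounded the transfer of regret between given measures. Closest to our aim, Piérard *et al.* [2025; 2026] found the best compromise in Kendall distance between two scores, within a parametric family.

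These works do not say how good a single number could possibly be. Could some measure agree with the accuracies much more often than AUC does? Could it keep a fixed margin above coin tossing at every cutoff? To our knowledge these questions have not been asked. We show that both answers are no.

One might expect the problem to be out of reach, because every ordering of the ranked lists is a candidate, and the cutoffs have cyclic majorities. For the average cutoff, a rotation argument controls all candidates together. For the worst cutoff, we show that an ordering can exploit only a negligible amount of the cyclic part of the vote.

The results have three consequences. First, AUC is asymptotically within $0.0031$ of the best possible average consistency. Second, its margin above $1/2$ at the worst cutoff can be raised from $O(m^{-1/2})$ to order $(\ln m)^{-1/2}$, and no further. Third, the two goals conflict: a measure that is optimal at the worst cutoff has average consistency tending to $1/2$.

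## 2 Criteria for Comparing a Measure with Accuracy at All Cutoffs

We begin with an example, and then give the definitions and results.

### 2.1 One Measure vs Many Accuracies

Let $\Psi$ be the set of ranked lists with $n_0$ positive and $n_1$ negative examples. Put $N=n_0+n_1$ and $m=\min(n_0,n_1)\ge2$. A *measure* is any real function on $\Psi$.

For a cutoff $k\in\{1,\dots,N-1\}$, let $S_k$ be the number of positives among the top $k$ examples. The accuracy at this cutoff is
$$acc_k=(2S_k-k+n_1)/N.$$
Thus accuracy, precision and recall at $k$ all order lists as $S_k$ does. AUC is an increasing affine function of $\sum_kS_k$.

A natural way to compare two lists is to let the cutoffs vote; Diaz and Ferraro [2022] use a similar vote over recall levels. Table 1 shows that no measure can reproduce this vote. Classifier 1 beats Classifier 2 by four cutoffs to three. By the same count, Classifier 2 beats Classifier 3, and Classifier 3 beats Classifier 1.

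| | top | middle | bottom |
|---|---|---|---|
| Classifier 1 | + + − − | + − − + | − − + + |
| Classifier 2 | + − − + | − − + + | + + − − |
| Classifier 3 | − − + + | + + − − | + − − + |

Table 1: A majority cycle among the cutoffs (highest rank on the left)

### 2.2 (Strict) Consistency at All Cutoffs

Two measures are strictly consistent if they never order a pair of lists in opposite ways. The measure that gives 1 to the perfect list and 0 to all others is strictly consistent with every $acc_k$, but it ties almost all pairs. Discriminancy is therefore essential to our question.

Let $a,b$ be independent uniform elements of $\Psi$. Write $f$ for $f(a)$, $f'$ for $f(b)$, $\Delta f=f-f'$, and $\mathrm{tie}(f)=\Pr(\Delta f=0)$. In [Ling *et al.*, 2003], $f$ is more discriminating than $g$ if more pairs are separated by $f$ alone than by $g$ alone. This is equivalent to $\mathrm{tie}(f)<\mathrm{tie}(g)$.

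**Definition 1 (Admissibility)** *A measure is admissible for a set $K$ of cutoffs if it is more discriminating than $acc_k$ for every $k\in K$.*

### 2.3 Statistical Consistency at All Cutoffs

The degree of consistency of two measures is the fraction of pairs on which they agree, among the pairs that both separate. For a nonconstant $f$ and $acc_k$, it equals
$$\mathbf C_k(f)=\frac12+\frac{\tau_k(f)}{2\Pr(\Delta f\ne0,\ \Delta S_k\neq0)},\qquad \tau_k(f)=\mathbb E[\operatorname{sgn}\Delta f\,\operatorname{sgn}\Delta S_k].\tag{1}$$

**Definition 2 (Average and worst-case consistency)** *Let*
$$\overline{\mathbf C}(f)=\frac1{N-1}\sum_{k=1}^{N-1}\mathbf C_k(f),\qquad \mathbf W(K)=\max_{f\text{ admissible for }K}\ \min_{k\in K}\mathbf C_k(f).$$

**Definition 3 (Width)** *Put $t_k=\frac12\ln\frac{k}{N-k}$. The width $L$ of a set $K$ of consecutive cutoffs is the length of*
$$I=\Big[\min_{k\in K}t_k,\ \max_{k\in K}t_k\Big]\cap\Big[-\tfrac12\ln m,\ \tfrac12\ln m\Big].$$

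The set of all cutoffs has width $\ln m$. For balanced classes, the first $k\le N/2$ cutoffs have width $\frac12\ln k+O(1)$.

**Theorem 1** *Every measure satisfies $\sum_k\tau_k(f)\le N/2$. As $m\to\infty$, measures with $\mathrm{tie}(f)\to0$ satisfy $\overline{\mathbf C}(f)\le\frac34+o(1)$. These include AUC and every measure admissible for all cutoffs. Moreover,*
$$\overline{\mathbf C}(AUC)\to\frac12+\frac1\pi\int_0^1\arcsin\sqrt{3x(1-x)}\,dx=0.7469\ldots,$$
*while $\mathbf C_1(AUC)=\frac12+O(m^{-1/2})$.*

**Theorem 2** *Uniformly over $n_0,n_1$ and sets $K$ of consecutive cutoffs, as $L\to\infty$,*
$$\mathbf W(K)=\frac12+\frac{c+o(1)}{\sqrt L},\qquad c=\frac2\pi\left(\int_0^{1/2}\frac{\arcsin x}{x}\,dx\right)^{1/2}=0.4535\ldots$$

The optimal measure is built from the centered Borda scores
$$V_k(a)=\mathbb E[\operatorname{sgn}\Delta S_k\mid a].$$
This is the fraction of lists that $a$ beats at cutoff $k$, minus the fraction that beat $a$. We add these scores over cutoffs whose odds $k/(N-k)$ grow geometrically, and include a correction at each end.

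**Corollary 1** *Call a sequence of admissible measures optimal if $\min_{k\in K}\mathbf C_k(f)=\frac12+(c+o(1))/\sqrt L$. The degree of consistency between any two optimal sequences tends to 1, and every optimal sequence has $\overline{\mathbf C}(f)\to\frac12$.*

## 3 Numerical Illustration on AUC and Accuracy

Table 2 evaluates the limit of $\mathbf C_k(AUC)$ given in Equation 4 below.

| $k/N$ | 0.5 | 0.3 | 0.1 | 0.01 | 0.001 |
|---|---|---|---|---|---|
| limit of $\mathbf C_k(AUC)$ | 0.833 | 0.792 | 0.674 | 0.555 | 0.517 |

Table 2: Limiting consistency of AUC with accuracy at several cutoffs

Ling *et al.* [2003] enumerated balanced lists of up to 16 examples and suggested a limit near 0.94 at the middle cutoff. A routine normal approximation shows that the limit is $5/6$. Agreement then falls toward $1/2$ near the top of the list. Theorem 1 says that no redesign of the measure can raise this profile by more than $0.0031$ on average. Theorem 2 gives the highest level to which its lowest point can be raised.

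## 4 Formal Proof

Let $x_i\in\{0,1\}$ be the label in position $i$, let $v_k=\operatorname{Var}S_k$, and let $Z_k=(S_k-\mathbb ES_k)/\sqrt{v_k}$. Put $\nu=n_0n_1/(N-1)\in[m/2,m]$. For $k\le l$ we have $\operatorname{Cov}(S_k,S_l)=\nu k(N-l)/N^2$. Hence
$$\rho_{kl}:=\operatorname{Corr}(S_k,S_l)=e^{-|t_k-t_l|},\qquad \tfrac18me^{-2|t_k|}\le v_k\le me^{-2|t_k|}.\tag{2}$$
The sequence $(S_k)$ is a Markov chain. Write $P_kh=\mathbb E[h\mid S_k]-\mathbb Eh$. Limits are taken along arbitrary sequences of instances, cutoffs and functions, so they are uniform.

We use four known facts. Here $C$ is an absolute constant and $\Phi$ is the standard normal distribution function.

- **(F1)** If $X=\sum_iy_ix_i$ is nonconstant, the distribution function of its standardization is uniformly within $C(\max y_i-\min y_i)/\sqrt{\operatorname{Var}X}$ of $\Phi$ [Höglund, 1978].
- **(F2)** A hypergeometric variable is distributed as a sum of independent Bernoulli variables [Vatutin and Mikhailov, 1982]. Hence $\mathbb E(\Delta S_k)^4\le2v_k+12v_k^2$.
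- **(F3)** Standard jointly normal $X,Y$ with correlation $\rho$ satisfy the classical formulas $\mathbb E[\operatorname{sgn}X\operatorname{sgn}Y]=\frac2\pi\arcsin\rho$ and $\operatorname{Cov}(2\Phi(X),2\Phi(Y))=\frac2\pi\arcsin\frac\rho2$.
- **(F4)** A finite positive Borel measure $\mu$ on $\mathbb R$, with Fourier transform $\hat\mu$, satisfies $\mu([x-\eta,x+\eta])\le C\eta\int_{|u|\le1/\eta}|\hat\mu(u)|\,du$ [Esseen, 1968].

Lemma 1 bounds the dependence between cutoffs. It uses the standard method of polynomial eigenfunctions; see [Diaconis *et al.*, 2008].

**Lemma 1** *Let $h$ be a function of $(S_i)_{i\ge l}$ with $l\ge k$, or of $(S_i)_{i\le l}$ with $l\le k$. Then*
$$\|P_kh\|_2\le\rho_{kl}\|h\|_2,\qquad\|P_kh\|_4\le\sqrt{2\rho_{kl}}\,\|h\|_4.$$
*Also $P_kZ_l=\rho_{kl}Z_k$, and nondecreasing functions of $S_k$ and of $S_l$ have nonnegative covariance.*

**Proof:** Let $k<l$, and write $(x)_j$ for a falling factorial. For $j\le w=\min(k,N-k,m)$,
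$$\mathbb E[(S_k)_j\mid S_l]=\frac{(k)_j}{(l)_j}(S_l)_j,\qquad \mathbb E[(n_0-S_l)_j\mid S_k]=\frac{(N-l)_j}{(N-k)_j}(n_0-S_k)_j.$$
The functions $1,S_k,\dots,S_k^w$ form a basis of the functions of $S_k$. In this basis the self-adjoint operator $g\mapsto\mathbb E[\mathbb E[g\mid S_l]\mid S_k]$ is triangular, with diagonal entries
$$\frac{(k)_j(N-l)_j}{(l)_j(N-k)_j}\le\rho_{kl}^{2j}.$$
Its norm on functions of mean zero is thus at most $\rho_{kl}^2$. So conditional expectation between $S_k$ and $S_l$, in either direction, contracts such functions by $\rho_{kl}$.

The Markov property gives $P_kh=P_kP_lh$, which proves the $L^2$ bound. Riesz–Thorin interpolation with $\|P_kh\|_\infty\le2\|h\|_\infty$ gives the $L^4$ bound. The case $j=1$ shows that both regressions are linear. The last assertion holds because the conditional law of $S_k$ is stochastically increasing in $S_l$. □

Put $d_k=\Pr(\Delta S_k\ne0)$ and $p_k=\min(1,v_k)$. Define
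$$r(t)=\frac2\pi\arcsin\frac{e^{-|t|}}2,\qquad\sigma^2=\int_{\mathbb R}r(t)\,dt=\pi c^2<1.$$

**Lemma 2**

*(a) $\frac27p_k\le d_k\le2p_k$, and $\operatorname{Cov}(V_k,Z_k)\ge\sqrt{p_k/7}$.*

*(b) $1-d_k=O(v_k^{-1/2})$, and $V_k=2\Phi(Z_k)-1+O(v_k^{-1/2})$.*

*(c) $\operatorname{Cov}(V_k,V_l)-r(t_k-t_l)\to0$ as $\min(v_k,v_l)\to\infty$.*

**Proof:** (a) The variable $D=\Delta S_k$ is an integer with $\mathbb ED^2=2v_k$, so $d_k\le2p_k$. By Cauchy–Schwarz and (F2),
$$d_k\ge\frac{(\mathbb ED^2)^2}{\mathbb ED^4}\ge\frac{2v_k}{1+6v_k}\ge\frac27p_k.$$
Hölder's inequality gives $(\mathbb E|D|)^2\ge(\mathbb ED^2)^3/\mathbb ED^4\ge4v_kp_k/7$. Now use $\operatorname{Cov}(V_k,S_k)=\frac12\mathbb E|D|$.

(b) This follows from (F1) applied to $S_k$.

(c) Pass to a subsequence on which $\rho_{kl}$ converges. By (F1) applied to linear combinations, $(Z_k,Z_l)$ is asymptotically normal. Apply (b) and (F3). □

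The rotation in the next proof is the classical device behind the uniform law for the time a bridge spends above zero; compare [Sparre Andersen, 1953].

**Proof of Theorem 1:** Put $D_k=S_k(a)-S_k(b)$, with $D_0=D_N=0$, and extend the sequence periodically. Moving the top $j$ examples of both lists to the bottom is a bijection of $\Psi^2$. It replaces $D_k$ by $D_{j+k}-D_j$. Therefore
$$\sum_k\tau_k(f)\le\mathbb E\Big|\sum_k\operatorname{sgn}D_k\Big|=\frac1N\,\mathbb E\sum_{j=0}^{N-1}\Big|\sum_{i=0}^{N-1}\operatorname{sgn}(D_i-D_j)\Big|.$$
Break ties among $D_0,\dots,D_{N-1}$ uniformly at random. Each inner sum keeps its conditional mean, so by Jensen's inequality the right side does not decrease. The inner sums are now $N-1,N-3,\dots,1-N$ in some order, and their absolute values total at most $N^2/2$. This proves $\sum_k\tau_k(f)\le N/2$.

Suppose $m\to\infty$ and $\mathrm{tie}(f)\to0$. By Lemma 2(b), the probability in Equation 1 tends to 1 whenever $k/N$ stays away from 0 and 1. Hence
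$$\overline{\mathbf C}(f)=\frac12+\frac1{2N}\sum_k\tau_k(f)+o(1)\le\frac34+o(1).\tag{3}$$
Lemma 2(b) at the middle cutoff also shows that admissibility implies $\mathrm{tie}(f)\to0$.

AUC orders lists as $T=\sum_kS_k=\sum_i(N-i)x_i$ does. Summing covariances gives
$$\operatorname{Var}T=\frac{\nu(N^2-1)}{12},\qquad\operatorname{Corr}(T,S_k)=\sqrt{\frac{3k(N-k)}{N^2-1}}.$$
By (F1), $\mathrm{tie}(T)\to0$, and the standardized pair $(T,S_k)$ is asymptotically normal when $k/N\to x\in(0,1)$. Then (F3) gives
$$\mathbf C_k(AUC)\to\frac12+\frac1\pi\arcsin\sqrt{3x(1-x)}.\tag{4}$$
Bounded convergence gives the limit of the average.

Finally, the conditional laws of $T$ given $x_1=1$ and $x_1=0$ have means differing by $N/2$, and standard deviations of order $N\sqrt m$. Apply (F1) to the other $N-1$ positions. Given $S_1>S_1'$, each of the events $\Delta T>0$ and $\Delta T<0$ has probability $\frac12+O(m^{-1/2})$. □

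We turn to the worst cutoff. Lemma 3 constructs the measure, Lemma 4 controls its competitors, and Lemmas 5 and 6 compute its consistency.

Write $I=[\alpha,\alpha+L]$. Given $0<\delta<1/2$ and $A\ge1$, put $J=\lfloor(L-2A)/\delta\rfloor$. For $0\le j\le J$, let $k_j$ be a cutoff with $t_{k_j}$ nearest to the grid point $\alpha+A+j\delta$.

Suppose this grid point is at distance at least $D\ge A$ from both ends of $I$. The corresponding real cutoff $x$ then has $\min(x,N-x)\ge e^{2D}$. So, for large $A$, rounding and Equation 2 give
$$|t_{k_j}-(\alpha+A+j\delta)|\le Ce^{-2D},\qquad v_{k_j}\ge e^{2D}/16.\tag{5}$$
We always take $A$ so large that these errors are at most $\delta/4$ and these variances are at least 1. Then $k_j\in K$, and consecutive $t_{k_j}$ differ by at least $\delta/2$. Define
$$B=\sum_{j=0}^JV_{k_j},\qquad F=B+\frac{6e^{A+1}}\delta\,(Z_{k_0}+Z_{k_J}).$$

**Lemma 3** *For each $\varepsilon\in(0,1)$ there are $\delta$ and $A$ such that, for large $L$:*

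*(a) $\operatorname{Cov}(V_k,F)\ge(1-\varepsilon)\sigma^2d_k/\delta$ for every $k\in K$;*

*(b) both $\operatorname{Var}B$ and $\operatorname{Var}F$ lie between $(1-\varepsilon-o(1))\sigma^2L/\delta^2$ and $(1+\varepsilon+o(1))\sigma^2L/\delta^2$.*

**Proof:** The total variation of $r$ is $2/3$. Thus $|\delta\sum_{j\in\mathbb Z}r(t-j\delta)-\sigma^2|\le\delta$ for all $t$. Take $\delta=\varepsilon\sigma^2/2$.

Call $k$ *inner* if $t_k\in[\alpha+2A,\alpha+L-2A]$. For such $k$, compare
$$\sum_{j=0}^J\operatorname{Cov}(V_k,V_{k_j})\quad\text{with}\quad\sum_{j\in\mathbb Z}r(t_k-\alpha-A-j\delta).$$
By Lemma 1 and $r(t)\le e^{-|t|}$, the points farther than $R$ from $t_k$ contribute at most $Ce^{-R}/\delta$ to either sum. For fixed $R$, the remaining terms agree in the limit $A\to\infty$, by Equations 2 and 5 and Lemma 2(c). So we can fix $A$ such that
$$|\delta\operatorname{Cov}(V_k,B)-\sigma^2|\le\varepsilon\sigma^2\quad\text{for all inner }k.\tag{6}$$
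Every summand of $F$ has nonnegative covariance with $V_k$. This proves (a) for inner $k$.

Now let $k\in K$ and $t_k<\alpha+2A$. If $t_k\ge\alpha$, then $\rho_{kk_0}\ge e^{-A-1}$. If $t_k<\alpha$, then $\alpha=-\frac12\ln m$, and Equation 2 gives $e^{-(\alpha-t_k)}\ge\sqrt{v_k}$. In both cases $\rho_{kk_0}\ge e^{-A-1}\sqrt{p_k}$. By Lemmas 1 and 2(a),
$$\operatorname{Cov}(V_k,Z_{k_0})=\rho_{kk_0}\operatorname{Cov}(V_k,Z_k)\ge e^{-A-1}d_k/6.$$
Hence $\operatorname{Cov}(V_k,F)\ge d_k/\delta$. The other end is treated in the same way, using $Z_{k_J}$.

For (b), sum Equation 6 over the inner $k_j$. Only $O(1)$ of the $k_j$ are not inner. By Lemma 1, these and the two corrections contribute $O(1)$ to the variances. □

From now on $\varepsilon,\delta,A$ are fixed, implied constants may depend on them, and $L\to\infty$. The next lemma combines the projection of Hoeffding [1948] with a dyadic decomposition familiar from triangular truncation; compare [Kwapień and Pełczyński, 1970].

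**Lemma 4** *For every measure $f$,*
$$\sum_{j=0}^J\tau_{k_j}(f)=\mathbb E[\operatorname{sgn}(\Delta f)\,\Delta B]+O(\ln L).$$

**Proof:** Put $h_k=\operatorname{sgn}\Delta S_k-\Delta V_k$ and $H=\sum_jh_{k_j}$. We must bound $\mathbb E[H\operatorname{sgn}\Delta f]$.

The function $h_k$ depends only on $(S_k,S_k')$, and has conditional mean zero given either list. Also $\|h_k\|_2\le1$ and $|h_k|\le3$. So, for real functions $x,y$ on $\Psi$,
$$|\mathbb E[x(a)y(b)h_k]|\le\|P_kx\|_2\|P_ky\|_2.$$
Let $\Lambda=\max_j\sum_l\rho_{k_jk_l}=O(1)$. Lemma 1 gives
$$\sum_j\|P_{k_j}x\|_2^2=\Big\langle x,\sum_jP_{k_j}x\Big\rangle\le\|x\|_2\Big(\Lambda\sum_j\|P_{k_j}x\|_2^2\Big)^{1/2}.$$
The left side is therefore at most $\Lambda\|x\|_2^2$. By Cauchy–Schwarz,
$$|\mathbb E[x(a)y(b)H]|\le\Lambda\|x\|_2\|y\|_2.\tag{7}$$

Let $U=\Pr(f'<f\mid a)+\zeta\Pr(f'=f\mid a)$, where $\zeta$ is independent and uniform on $[0,1]$. Define $U'$ from $b$ in the same way, with an independent $\zeta'$. Then $U,U'$ are independent uniform variables, and $\mathbb E[\operatorname{sgn}(U-U')\mid a,b]=\operatorname{sgn}\Delta f$.

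Split $\operatorname{sgn}(U-U')$ according to the first binary digit $n$ at which $U$ and $U'$ differ. The $n$th part is a sum of $2^n$ terms $\pm1_G(U)1_{G'}(U')$, where $G,G'$ are intervals of length $2^{-n}$. Since $\|\Pr(U\in G\mid a)\|_2^2\le2^{-n}$, Equation 7 bounds the contribution of this part by $\Lambda$.

The $n$th part is supported on an event of probability $2^{-n}$, so its contribution is also at most $3(J+1)2^{-n}$. Summing the smaller bound over $n$ gives $O(\ln L)$. □

The advantages we need to compute have order $L^{-1/2}$, so a central limit theorem alone is too coarse. Let $X$ be either $B$ or $F$. Write $X=\sum_jX_j$, where $X_j$ is a function of $S_{k_j}$ with mean zero. By (F2), $\|X_j\|_4=O(1)$. Put
$$s^2=\operatorname{Var}X\asymp L,\qquad\varphi(u)=\mathbb Ee^{iuX},\qquad\psi_k(u)=\mathbb E[e^{iuX}\mid S_k].$$

**Lemma 5** *Uniformly over all cutoffs $k$:*

*(a) $\|P_kX\|_2=O(1)$, and $\|\psi_k(u)-\varphi(u)(1+iuP_kX)\|_2=O(u^2)$;*

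*(b) $X/s$ converges in law to a standard normal variable;*

*(c) for each $u_0$ there is $\gamma>0$ such that, for large $L$, $\|\psi_k(u)\|_2^2\le e^{-\gamma Lu^2}$ on $|u|\le u_0$.*

**Proof:** (a) The first bound follows from Lemma 1. For the second we may assume $|u|\le1$. Put $R_j=X_j+\dots+X_J$, $e_j=e^{iuR_j}$ and $\varphi_j=\mathbb Ee_j$, with $e_{J+1}=1$. Then
$$e_{j_0}-1=\sum_{j\ge j_0}(e^{iuX_j}-1)e_{j+1}.\tag{8}$$
If $k\le k_{j_0}$, applying Lemma 1 to each term gives $\|P_ke_{j_0}\|_4=O(|u|)$.

When $P_k$ is applied to Equation 8, the Markov property lets us replace $e_{j+1}$ by $\varphi_{j+1}+P_{k_j}e_{j+1}$. We also have $|\varphi_{j+1}-\varphi_{j_0}|=O((j-j_0+1)|u|)$. Together with the $L^4$ bound just proved, this gives, in $L^2$,
$$(e^{iuX_j}-1)(\varphi_{j+1}+P_{k_j}e_{j+1})=iu\varphi_{j_0}X_j+O\big((j-j_0+1)u^2\big).$$
The error is a function of $S_{k_j}$, so $P_k$ multiplies its norm by at most $e^{-\delta(j-j_0)/2}$. Summing over $j$,
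$$P_ke_{j_0}=iu\varphi_{j_0}P_kR_{j_0}+O(u^2)\quad\text{in }L^2.$$

Now split $X=X_-+X_+$ according to whether $k_j<k$ or $k_j\ge k$, and put $\varphi_\pm=\mathbb Ee^{iuX_\pm}$. The preceding estimates apply to $X_+$, and to $X_-$ by reversing the chain. The two parts are independent given $S_k$, so
$$\psi_k=(\varphi_-+P_ke^{iuX_-})(\varphi_++P_ke^{iuX_+})=\varphi_-\varphi_+(1+iuP_kX)+O(u^2)$$
in $L^2$. Here the $L^4$ bounds control the product of the two centered factors. Taking expectations gives $\varphi=\varphi_-\varphi_++O(u^2)$, which proves (a).

(b) We follow the method of Tikhomirov [1980]. By (a),
$$\frac{d\varphi}{du}=i\sum_j\mathbb E[X_j\psi_{k_j}(u)]=-us^2\varphi(u)+O(Lu^2).$$
Thus $g(\theta)=\varphi(\theta/s)$ satisfies $dg/d\theta=-\theta g+O(\theta^2/s)$ and $g(0)=1$. Hence $g(\theta)\to e^{-\theta^2/2}$.

(c) Let $\mathcal J$ consist of the multiples of 3 in $[J/4,3J/4]$, omitting any $j$ with $k_{j-1}<k<k_{j+1}$. Then $|\mathcal J|\asymp L$. For $j\in\mathcal J$ put
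$$\omega_j=(S_{k_{j-1}},S_{k_{j+1}}),\qquad Y_j=\big|\mathbb E[e^{iuV_{k_j}}\mid\omega_j]\big|.$$
Condition on $S_k$ and on all $S_{k_l}$ with $l\notin\mathcal J$. The remaining $S_{k_j}$ are then independent, and the law of each depends only on $\omega_j$. Therefore
$$\|\psi_k\|_2^2\le\mathbb E|\psi_k|\le\mathbb E\prod_{j\in\mathcal J}Y_j.$$

We bound this product as one does for random walks on expanders. The $\omega_j$ form a Markov chain. Let $Q_j$ take a function of the next state to its conditional mean given $\omega_j$; for the last index, let $Q_j=\mathbb E$. By Lemma 1, $Q_j$ contracts functions of mean zero by $\beta=e^{-\delta/2}$. So $Q_jQ_j^*\le\beta^2\,\mathrm{Id}+(1-\beta^2)\mathbb E$ as operators. Viewing $Y_j$ as a multiplication operator,
$$\mathbb E\prod_jY_j\le\prod_j\|Y_jQ_j\|\le\prod_j\big(1-(1-\beta^2)(1-\mathbb EY_j^2)\big)^{1/2}.$$

It remains to show that $1-\mathbb EY_j^2\ge\gamma_0u^2$ on $|u|\le u_0$, for some fixed $\gamma_0>0$. Let $\tilde S_{k_j}$ be a conditionally independent copy of $S_{k_j}$ given $\omega_j$, with corresponding $\tilde Z_{k_j}$ and $\tilde V_{k_j}$. Then
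$$1-\mathbb EY_j^2=\mathbb E\big[1-\cos\big(u(V_{k_j}-\tilde V_{k_j})\big)\big].\tag{9}$$

Given $\omega_j$, the segment between $k_{j-1}$ and $k_{j+1}$ is a uniform arrangement of $y$ positives and $z$ negatives. The conditional mean of $S_{k_j}$ is a fixed convex combination of the entries of $\omega_j$. Its conditional variance is a fixed multiple of $yz$, and is at most $\min(y,z)$.

By Equation 5, the correlations among the three cutoffs tend to $e^{-\delta},e^{-\delta},e^{-2\delta}$. Linear regression then shows that the mean conditional variance is $(\tanh\delta+o(1))v_{k_j}$, which tends to infinity. Hence $\mathbb Ey,\mathbb Ez\to\infty$. The variances of $y$ and $z$ are at most their means, so $yz/(\mathbb Ey\,\mathbb Ez)\to1$ in $L^1$. Thus $\operatorname{Var}(Z_{k_j}\mid\omega_j)\to\tanh\delta$ in probability.

Apply (F1) within the segment, conditionally on $\omega_j$, and then to the conditional mean. It follows that $(Z_{k_j},\tilde Z_{k_j})$ converges in law to a standard normal pair $(Z,\tilde Z)$ with correlation $1-\tanh\delta\in(0,1)$. So $V_{k_j}-\tilde V_{k_j}$ converges in law to $G=2\Phi(Z)-2\Phi(\tilde Z)$, which has no atoms.

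The function $(1-\cos ux)/u^2$, extended by $x^2/2$ at $u=0$, is continuous on $[-u_0,u_0]\times[-2,2]$. Thus the right side of Equation 9, divided by $u^2$, converges uniformly to $\mathbb E[1-\cos uG]/u^2$. This limit is continuous and strictly positive, which supplies $\gamma_0$. □

**Lemma 6** *Let $k$ be any cutoff, and let $q$ be a real function of $(S_k,S_k')$ with $\|q\|_2\le1$. Then $\mathbb E[|q|\,1_{\{\Delta X=0\}}]=o(1/s)$. If also $\mathbb Eq=0$, then*
$$\mathbb E[q\operatorname{sgn}\Delta X]=\frac{\mathbb E[q\,\Delta X]}{\sqrt\pi\,s}+o(1/s).$$

**Proof:** Fix $\eta>0$. Write $\psi$ and $\psi'$ for $\psi_k(u)$ evaluated at $a$ and at $b$. Substituting $u=\theta/s$, Lemma 5 and dominated convergence give
$$s\int_{|u|\le1/\eta}\|\psi\|_2^2\,du\to\int_{\mathbb R}e^{-\theta^2}d\theta=\sqrt\pi.$$
We have $|\mathbb E[|q|e^{iu\Delta X}]|=|\mathbb E[|q|\psi\overline{\psi'}]|\le\|\psi\|_2^2$. So (F4) gives, for large $L$,
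$$\sup_x\mathbb E\big[|q|\,1_{\{|\Delta X-x|\le\eta\}}\big]\le C\eta/s,\tag{10}$$
with $C$ absolute. As $\eta$ is arbitrary, the first assertion follows.

Fix a symmetric continuous variable $\xi$ with $\mathbb E|\xi|<\infty$ whose characteristic function $\chi$ vanishes outside $[-1,1]$. A density proportional to $(\sin(x/4)/x)^4$ will do. Put
$$g_\eta(x)=\mathbb E\operatorname{sgn}(x+\eta\xi)=\frac1\pi\int_{\mathbb R}\chi(\eta u)\frac{\sin ux}u\,du.$$
Then $|g_\eta(x)-\operatorname{sgn}x|\le\Pr(\eta|\xi|\ge|x|)$. By Equation 10, replacing $\operatorname{sgn}$ by $g_\eta$ changes $\mathbb E[q\operatorname{sgn}\Delta X]$ by at most $C(1+\mathbb E|\xi|)\eta/s$.

Let $\hat q(u)=\mathbb E[q\psi\overline{\psi'}]$, so that
$$\mathbb E[q\,g_\eta(\Delta X)]=\frac1\pi\int_{\mathbb R}\chi(\eta u)\frac{\operatorname{Im}\hat q(u)}u\,du.$$
Since $\mathbb Eq=0$, Lemma 5(a) gives $\mathbb E[q\Delta X]=O(1)$ and, for $|u|\le1$,
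$$\hat q(u)=iu|\varphi(u)|^2\,\mathbb E[q\Delta X]+O(u^2).$$
For $|u|\le1/\eta$, parts (a) and (c) give
$$|\hat q(u)|\le2\|\psi-\varphi\|_2\|\psi\|_2=O\big(|u|e^{-\gamma Lu^2/2}\big).$$
Substitute $u=\theta/s$ and use dominated convergence again. This yields $s\,\mathbb E[q\,g_\eta(\Delta X)]=\mathbb E[q\Delta X]/\sqrt\pi+o(1)$. Finally let $\eta\to0$. □

**Proof of Theorem 2:**

*1) Upper bound.* Let $f$ be admissible, with $\min_{k\in K}\mathbf C_k(f)=\frac12+\lambda$. We may assume $\lambda\ge0$. By Equation 5 and Lemma 2(b), the average of the $d_{k_j}$ tends to 1. Admissibility at $k_{\lfloor J/2\rfloor}$ gives $\mathrm{tie}(f)\to0$.

By Equation 1, $\tau_{k_j}(f)\ge2\lambda(d_{k_j}-\mathrm{tie}(f))$. Summing and applying Lemma 4,
$$(2-o(1))\frac{\lambda L}\delta\le\mathbb E[\operatorname{sgn}(\Delta f)\Delta B]+O(\ln L)\le\mathbb E|\Delta B|+O(\ln L).\tag{11}$$
Lemma 5(b) and the bounded second moment of $B/\sqrt{\operatorname{Var}B}$ give $\mathbb E|\Delta B|=(2/\sqrt\pi+o(1))\sqrt{\operatorname{Var}B}$. By Lemma 3(b),
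$$\lambda\le\big(\sqrt{1+\varepsilon}+o(1)\big)\frac c{\sqrt L}.$$

*2) Lower bound.* Let $f$ be an injective measure obtained by breaking the ties of $F$ in any way. It is admissible, since no $S_k$ is injective.

Given $k\in K$, let $l$ be the cutoff in $[k_0,k_J]$ nearest to $k$. Put
$$q=\mathbb E[\operatorname{sgn}\Delta S_k\mid S_l,S_l'],\qquad q^*=\Pr(\Delta S_k\ne0\mid S_l,S_l').$$
The variance is concave in the cutoff, so $v_l\ge1$. The covariance formula then gives $\rho_{kl}^2\le\min(1,v_k/v_l)\le p_k$.

Conditional expectation from $(S_k,S_k')$ to $(S_l,S_l')$ is the tensor square of the operator for one list. It therefore also contracts functions of mean zero by $\rho_{kl}$. By Lemma 2(a),
$$\|q\|_2\le\|q^*\|_2\le d_k+\rho_{kl}\sqrt{d_k}\le3d_k.$$

Given $S_l$, the variables $S_k$ and $F$ are independent. Thus $\tau_k(F)=\mathbb E[q\operatorname{sgn}\Delta F]$ and $\mathbb E[q\Delta F]=2\operatorname{Cov}(V_k,F)$. Breaking ties changes $\tau_k$ by at most $\mathbb E[q^*1_{\{\Delta F=0\}}]$. Apply Lemma 6 at $l$, with $X=F$, to $q/(3d_k)$ and $q^*/(3d_k)$. We obtain
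$$\tau_k(f)=\frac{2\operatorname{Cov}(V_k,F)}{\sqrt\pi\,s}+o(d_k/s).$$
Since $f$ is injective, the probability in Equation 1 equals $d_k$. Lemma 3 now gives, uniformly in $k\in K$,
$$\mathbf C_k(f)-\frac12\ge\left(\frac{1-\varepsilon}{\sqrt{1+\varepsilon}}-o(1)\right)\frac c{\sqrt L}.$$
Letting $\varepsilon\to0$ in the two bounds completes the proof. □

**Proof of Corollary 1:** Let $f$ be optimal, and take $X=B$. Equation 11 and Lemma 3(b) give
$$\mathbb E\big[|\Delta B|-\operatorname{sgn}(\Delta f)\Delta B\big]\le(\varepsilon+o(1))s.$$
The integrand is nonnegative, and is at least $|\Delta B|$ when the two signs differ. By Markov's inequality and Lemma 5(b),
$$\Pr(\operatorname{sgn}\Delta f\ne\operatorname{sgn}\Delta B)\le\Pr(|\Delta B|\le\sqrt\varepsilon\,s)+\sqrt\varepsilon+o(1)\le2\sqrt\varepsilon+o(1).$$
The same $B$ serves for any two optimal sequences, whose tie probabilities tend to 0. As $\varepsilon$ is arbitrary, their degree of consistency tends to 1.

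Lemma 6 also gives $\tau_k(B)=O(1/s)$ at every cutoff. Hence $\max_k|\tau_k(f)|\to0$, and Equation 3 gives $\overline{\mathbf C}(f)\to\frac12$. □

## 5 Conclusions

The degrees of consistency and discriminancy were introduced to compare two given measures. They also set limits on what any measure can achieve. AUC comes close to the limit for a uniformly chosen cutoff. For the worst cutoff, the limit is reached by a corrected Borda count, and even its margin vanishes as the range of cutoffs widens.

Three questions remain open. We have not located the best average consistency within the interval from $0.7469\ldots$ to $0.75$. We have no rate for the $o(1)$ in Theorem 2. Finally, as in the original definitions, all ranked lists count equally here, so most of them perform near chance. It would be useful to find the corresponding limits for distributions concentrated on good classifiers.
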